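# A Direct Proof of the Exact $K$-Adaptability Reformulation for Fair and Robust Graph Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

Social interventions that rely on peer monitors must protect every group even when some monitors fail. Rahmattalabi et al. (NeurIPS 2019) showed that, for upward closed uncertainty sets, the $K$-adaptability counterpart of this covering problem is equivalent to a mixed-integer linear program (MILP) of polynomial size for fixed $K$. We give a short proof of this theorem under the same assumption, after correcting a misstated dual constraint. For each block of the program, we test a single failure scenario and read the multipliers off the outcome. The argument needs no partition theorem, rounding lemma, or minimax theorem. When the uncertainty set is described with nonnegative coefficients, which can always be arranged, it needs no duality theorem either. It also yields an explicit Big-$M$ constant and, for budgeted failures, a formulation without multipliers.

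## 1 Introduction

**Motivation.** In robust graph covering, one selects monitors in a network so that many nodes keep a working monitor among their neighbors, whichever admissible failures occur. Rahmattalabi, Vayanos, Fulginiti, Rice, Wilder, Yadav, and Tambe [5] added group fairness constraints to this problem and approximated it by committing in advance to $K$ covering schemes. Their main theorem [5, Theorem 1] turns the resulting max-min-max problem into an MILP. Its proof, the only one we know of, passes through a chain of equivalent optimization problems. We show that the chain can be bypassed; see Table 1.

| Step in [5, Section D.2] | In this paper |
|---|---|
| Pass to a partitioned problem using [3, Proposition 2] | Label one scenario and take one inner product |
| Relax integrality and prove exactness by rounding | Not needed |
| Apply the minimax theorem and interchange optimizations | Not needed |
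| Apply strong duality to two families of linear programs | Write down the multipliers from one scenario |
| Invoke Big-$M$ without giving a bound | Read the bound off the multipliers |

*Table 1: The two proofs compared. If the description of the uncertainty set has negative coefficients and is kept as given, we also apply Farkas' lemma once, to that description restricted to a box.*

**Proposed Approach and Contributions.** Each block of the MILP names up to $K$ nodes that are to be left uncovered. Consider the scenario in which exactly the monitors of those nodes fail. If this scenario is admissible, the best scheme that survives it satisfies the block. If it is not, an inequality that excludes it satisfies the block.

This dichotomy gives: *(i)* a direct proof of the full theorem, including its Big-$M$ and size claims; *(ii)* an explicit Big-$M$ constant; *(iii)* a smaller formulation when at most $J$ nodes fail. The proof of *(i)* is Section A and does not use *(ii)* or *(iii)*.

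**Related Work.** We draw on two lines of research.

*$K$-Adaptability.* The approach is due to Bertsimas and Caramanis [1]. Indexing scenarios by the constraints they violate, and dualizing for each index, is the method of Hanasusanto, Kuhn, and Wiesemann [3]; see also [10]. The use of binary data to remove strict inequalities is credited in [5] to Rahmattalabi, Vayanos, and Tambe [6]. The closest argument to ours is [5, Proposition 4]. It observes that the monitors of the named nodes must fail, and uses upward closure to round a fractional scenario up. We go straight to the largest scenario in which those monitors fail and use it to construct the multipliers. The threshold form (2) below, and the device of replacing a useless scheme by a copy of a useful one, appear in Subramanyam, Gounaris, and Wiesemann [9, Observation 2].

*Linearization and Multiplier Bounds.* We linearize products in the standard way [2]. Subramanyam [8], with a correction by Lefebvre and Subramanyam [4], gives closed-form multipliers for two-stage problems with binary uncertainty. Those multipliers belong to a Lagrangian relaxation of the recourse problem, a different program from the one studied here.

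## 2 Fair and Robust Graph Covering with $K$ Schemes

We use the model of [5]. A directed graph has node set $\mathcal N=\{1,\dots,N\}$, partitioned into groups $\mathcal N_c$, $c\in\mathcal C$. The nodes able to cover $n$ form the set $\delta(n)$. Let $\mathbf e$ be the all-ones vector. Given a budget $I$ and a fairness level $W$, the monitor choices and the fair covering schemes are

$$
\mathcal X=\{x\in\{0,1\}^N:\mathbf e^\top x\le I\},\qquad
\mathcal Y=\Big\{v\in\{0,1\}^N:\sum_{n\in\mathcal N_c}v_n\ge W|\mathcal N_c|\ \ \forall c\in\mathcal C\Big\}.
$$

A *scenario* is a vector $\xi\in\{0,1\}^N$, where $\xi_m=0$ means that node $m$ fails. The admissible scenarios form the uncertainty set $\Xi$.

**Definition 1 (Upward Closed Set).** A set $S\subseteq[0,1]^N$ is *upward closed* if $\xi\in S$ and $\xi\le\xi'\le\mathbf e$ imply $\xi'\in S$.

**Assumption 1** ([5, Assumption 3])**.** *We have $\Xi=\{\xi\in\{0,1\}^N:A\xi\ge b\}$, where $A\in\mathbb R^{R\times N}$, $b\in\mathbb R^R$, and $\{\xi\in[0,1]^N:A\xi\ge b\}$ is upward closed.*

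For $x\in\mathcal X$, let $g_n\in\{0,1\}^N$ indicate the monitors of node $n$: its $m$th entry is $x_m$ if $m\in\delta(n)$, and $0$ otherwise. Thus $g_n$ is linear in $x$, and $g_n^\top\xi$ counts the working monitors of $n$.

Let $y=(y^1,\dots,y^K)\in\mathcal Y^K$. Scheme $k$ has *value* $\mathbf e^\top y^k$. It is *feasible at $\xi$* if $y^k_n\le g_n^\top\xi$ for all $n$. The $K$-adaptability problem [5, Problem (4)] is

$$
\max_{x\in\mathcal X,\;y\in\mathcal Y^K}V(x,y),\qquad
V(x,y):=\min_{\xi\in\Xi}\ \max\{\mathbf e^\top y^k:\text{scheme $k$ is feasible at }\xi\},
\tag{1}
$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. By definition, for every real $\tau$,

$$
\tau\le V(x,y)\iff\text{at every $\xi\in\Xi$, some scheme of value at least $\tau$ is feasible.}
\tag{2}
$$

## 3 Solution Approach

We state the theorem and then two by-products of its proof. Complete proofs follow in the supplemental material.

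**Reformulation as an MILP.** Let $\mathcal L=\{0,\dots,N\}^K$, $\mathcal L_+=\{1,\dots,N\}^K$, and $\mathcal L_0=\mathcal L\setminus\mathcal L_+$. The program has one *block* for each $\ell\in\mathcal L$. Each block has its own multipliers

$$
\theta,\beta^1,\dots,\beta^K\in\mathbb R^N_+,\qquad \alpha\in\mathbb R^R_+,\qquad \nu\in\mathbb R^K_+ .
$$

A block with $\ell\in\mathcal L_0$ also has its own weight vector $\lambda$ in the nonempty set

$$
\Delta_K(\ell)=\{\lambda\in\mathbb R^K_+:\mathbf e^\top\lambda=1,\ \lambda_k=0\text{ whenever }\ell_k\ne0\}.
$$

We suppress the dependence of these variables on $\ell$ and abbreviate

$$
D:=b^\top\alpha-\mathbf e^\top\theta+\sum_{k:\,\ell_k\ne0}(1-y^k_{\ell_k})\,\nu_k+\sum_{k:\,\ell_k=0}\ \sum_{n\in\mathcal N}y^k_n\beta^k_n .
$$

**Theorem 1** ([5, Theorem 1], with the correction explained below)**.** *Let Assumption 1 hold. Consider the mixed-integer bilinear program that maximizes $\tau$ over $\tau\in\mathbb R$, $x\in\mathcal X$, $y\in\mathcal Y^K$, and the block variables, subject to*

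$$
\theta\ \ge\ A^\top\alpha-\sum_{k:\,\ell_k\ne0}\nu_k\,g_{\ell_k}+\sum_{k:\,\ell_k=0}\ \sum_{n\in\mathcal N}\beta^k_n\,g_n\qquad\forall\ell\in\mathcal L,
\tag{3a}
$$

$$
\tau\ \le\ D+\sum_{k=1}^K\lambda_k\,\mathbf e^\top y^k\qquad\forall\ell\in\mathcal L_0,
\tag{3b}
$$

$$
1\ \le\ D\qquad\forall\ell\in\mathcal L_+ .
\tag{3c}
$$

*This program is equivalent to Problem (1): a triple $(\tau,x,y)$ extends to a feasible solution if and only if $\tau\le V(x,y)$. Big-$M$ linearization turns it into an equivalent MILP with $O\big((N+1)^K(KN+R)\big)$ variables and constraints. For rational data and fixed $K$, this MILP has polynomial encoding length.*

*Proof Sketch.* For "only if", multiply (3a) by a scenario. For "if", fix $\ell$ and let $z$ be the scenario in which exactly the monitors of the nodes $\ell_k\neq0$ fail. If $z\in\Xi$, a single nonzero $\lambda_k$ or $\nu_k$ satisfies the block. Otherwise, an inequality that excludes $z$ supplies $\alpha$, $\theta$, and $\nu$. ∎

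**Correction to the Printed Program.** The objective, the variables, and constraints (3b) and (3c) are those of [5]. In place of (3a), the arXiv text of [5] prints

$$
\theta_n\le A^\top\alpha+\sum_{k:\,\ell_k\ne0}\ \sum_{m\in\delta(\ell_k)}x_m\nu_k-\sum_{k:\,\ell_k=0}\ \sum_{m\in\delta(n)}x_m\beta^k_n\qquad\forall n\in\mathcal N .
$$

With this constraint the statement is false. Take $N=2$, $W=0$, $A=(1\ \ 1)$, and $b=1$. Setting $\theta$, $\beta$, $\nu$ to zero and $\alpha=\max\{1,\tau\}$ satisfies every printed block for every $\tau$, although $V\le2$.

The proof in [5] identifies the intended constraint as the dual constraint of the system

$$
0\le\xi\le\mathbf e,\qquad A\xi\ge b,\qquad g_{\ell_k}^\top\xi\le y^k_{\ell_k}-1\ \ (\ell_k\ne0),\qquad g_n^\top\xi\ge y^k_n\ \ (\ell_k=0,\ n\in\mathcal N).
$$

That dual constraint is (3a). The correction therefore changes neither the hypothesis nor the intended conclusion.

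**Explicit Big-$M$ Constants.** Negative coefficients can be removed from the description of $\Xi$ without adding rows. This needs only the binary points to be upward closed. Define

$$
\bar A_{rm}=\max\{A_{rm},0\},\qquad \bar b_r=b_r+\sum_{m\in\mathcal N}\max\{-A_{rm},0\}.
$$

**Proposition 1.** *Suppose that $\Xi=\{\xi\in\{0,1\}^N:A\xi\ge b\}$ is closed under changing entries from $0$ to $1$. Then $(\bar A,\bar b)$ describes the same set $\Xi$ and satisfies Assumption 1. If $A$ and $b$ are integral, Theorem 1 holds for $(\bar A,\bar b)$ with $M=N\max\{1,\max_{r,m}A_{rm}\}$.*

In particular, $M=N$ suffices when $\Xi$ bounds the number of failures overall or within each group.

**Budgeted Failures.** For the uncertainty set in the experiments of [5], the multipliers can be dropped altogether.

**Proposition 2.** *Let $\Xi$ consist of the scenarios with at most $J$ failures, where $J\ge0$ is an integer. Then Problem (1) has the same optimal value and the same optimal monitor choices as*

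$$
\begin{aligned}
\max\quad&\tau\\
\text{s.t.}\quad&\tau\in\mathbb R,\quad x\in\mathcal X,\quad y\in\mathcal Y^K,\qquad \tau\le\mathbf e^\top y^k\quad\forall k,\\
&\sum_{m\in\delta(\ell_1)\cup\dots\cup\delta(\ell_K)}x_m\ \ge\ (J+1)\Big(1-\sum_{k=1}^K(1-y^k_{\ell_k})\Big)\qquad\forall\ell\in\mathcal L_+ .
\end{aligned}
\tag{4}
$$

**Conclusion.** The reformulation of [5] is exact because there is a unique smallest set of failures that uncovers a given list of nodes. Testing that set proves the theorem, bounds the multipliers, and shows that the variables $\beta^k$ are redundant. We have not compared the formulations computationally.

## References

[1] D. Bertsimas and C. Caramanis. Finite adaptability in multistage linear optimization. *IEEE Transactions on Automatic Control*, 55(12), 2010.

[2] F. Glover. Improved linear integer programming formulations of nonlinear integer problems. *Management Science*, 22(4), 1975.

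[3] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. $K$-adaptability in two-stage robust binary programming. *Operations Research*, 63(4), 2015.

[4] H. Lefebvre and A. Subramanyam. Correction to: A Lagrangian dual method for two-stage robust optimization with binary uncertainties. arXiv:2411.04307.

[5] A. Rahmattalabi, P. Vayanos, A. Fulginiti, E. Rice, B. Wilder, A. Yadav, and M. Tambe. Exploring algorithmic fairness in robust graph covering problems. *NeurIPS*, 2019. Numbering follows arXiv:2006.06865.

[6] A. Rahmattalabi, P. Vayanos, and M. Tambe. A robust optimization approach to designing near-optimal strategies for constant-sum monitoring games. *GameSec*, 2018.

[7] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[8] A. Subramanyam. A Lagrangian dual method for two-stage robust optimization with binary uncertainties. arXiv:2112.13138.

[9] A. Subramanyam, C. E. Gounaris, and W. Wiesemann. $K$-adaptability in two-stage mixed-integer robust optimization. *Mathematical Programming Computation*, 12, 2020. Numbering follows arXiv:1706.07097.

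[10] P. Vayanos, A. Georghiou, and H. Yu. Robust optimization with decision-dependent information discovery. arXiv:2004.08490.

## A Supplemental Material: Proof of Theorem 1

We cite two textbook facts, needed only when $A$ has negative entries.

- *Farkas' lemma* [7, Section 7.3]. If no $\xi\ge0$ satisfies $G\xi\le h$, then some $w\ge0$ satisfies $G^\top w\ge0$ and $h^\top w=-1$.
- *Small solutions* [7, Theorem 10.1]. A solvable rational system of linear inequalities has a solution whose encoding length is polynomially bounded in that of the system.

### A.1 Equivalence with the Bilinear Program

*Only if.* Take a feasible solution of (3) and any $\xi\in\Xi$. Define the *label* $\ell$ of $\xi$ as follows. If scheme $k$ is feasible at $\xi$, put $\ell_k=0$. Otherwise let $\ell_k$ be a node at which feasibility fails, so that $y^k_{\ell_k}=1$ and $g_{\ell_k}^\top\xi=0$. Multiplying (3a) for this block by $\xi$ gives

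$$
\mathbf e^\top\theta\ \ge\ \xi^\top\theta\ \ge\ b^\top\alpha+\sum_{k:\,\ell_k=0}\ \sum_{n\in\mathcal N}y^k_n\beta^k_n .
$$

The $\nu$-terms of $D$ vanish, so $D\le0$. By (3c), $\ell\notin\mathcal L_+$. By (3b), $\tau$ is then at most a weighted average of the values of the schemes feasible at $\xi$. One of these values is at least $\tau$, so (2) gives $\tau\le V(x,y)$.

*If.* Let $\tau\le V(x,y)$, put $t=\max\{1,\tau\}$, and fix $\ell\in\mathcal L$. Note that $D\ge t$ implies (3c), and also (3b) for any choice of $\lambda$. Multipliers not mentioned below are zero. Define the scenario $z$ by

$$
z_m=0\iff (g_{\ell_k})_m=1\ \text{ for some $k$ with }\ell_k\ne0 .
\tag{5}
$$

**Case 1: $z\in\Xi$.** By (2), some scheme $k$ of value at least $\tau$ is feasible at $z$.

- If $\ell_k=0$, then $\ell\in\mathcal L_0$, and $\lambda_k=1$ satisfies (3b) with $D=0$.
- If $\ell_k\ne0$, then $y^k_{\ell_k}\le g_{\ell_k}^\top z=0$, and $\nu_k=t$ gives $D=t$.

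Either way the right side of (3a) is nonpositive, so (3a) holds.

**Case 2: $z\notin\Xi$.** There are $a\in\mathbb R^R_+$ and $u\in\mathbb R^N_+$ with

$$
u\ge A^\top a,\qquad b^\top a-z^\top u\ge1 .
\tag{6}
$$

Indeed, $z$ violates some row $r$ of $A\xi\ge b$, by an amount $\varepsilon>0$. If $A\ge0$, let $a$ be $1/\varepsilon$ times the $r$th unit vector and let $u=A^\top a$. For general $A$, upward closure implies that no $\xi\ge0$ satisfies both $-A\xi\le-b$ and $\xi\le z$, and Farkas' lemma gives (6) with $w=(a,u)$.

Now set

$$
\alpha=ta,\qquad \theta_m=t\,z_mu_m\quad\forall m,\qquad \nu_k=t\|u\|_\infty\quad\forall k .
$$

If $z_m=1$, the $m$th entry of the right side of (3a) is at most $tu_m=\theta_m$. If $z_m=0$, then by (5) it is at most $tu_m-t\|u\|_\infty\le0=\theta_m$. So (3a) holds. Finally, $D\ge t(b^\top a-z^\top u)\ge t$. This proves the equivalence.

### A.2 Linearization and Size

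Fix one solution of (6) for each of the finitely many scenarios $z\notin\Xi$. Let $U\ge1$ bound all the resulting $\|u\|_\infty$, and put $M=NU$.

If $\Xi\ne\emptyset$, then $V\le N$ and hence $t\le N$, so the multipliers constructed above satisfy $\beta=0$ and $\nu\le M\mathbf e$. If $\Xi=\emptyset$, the construction of Case 2 with $z=\mathbf e$ and $\nu=0$ satisfies every block. Imposing $\beta=0$ and $\nu\le M\mathbf e$ therefore loses no triple $(\tau,x,y)$.

Each remaining product has the form $sq$, where $s$ is an entry of $x$ or $y$ and $q\in[0,M]$ is an entry of $\nu$ or $\lambda$. Replace it by a variable $p$ subject to

$$
0\le p\le Ms,\qquad q-M(1-s)\le p\le q .
$$

Since $s$ is binary, these constraints hold exactly when $p=sq$. Each of the $(N+1)^K$ blocks has $O(KN)$ products, and hence $O(KN+R)$ variables and constraints. Describing $\mathcal X$ and $\mathcal Y^K$ takes a further $O(KN)$.

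For rational data, (6) has a solution of encoding length polynomial in that of $(A,b)$, uniformly in $z$. This follows from the explicit formula if $A\ge0$, and from the small solutions bound otherwise. So $U$ can be taken to be a power of two with polynomial exponent, and the MILP has polynomial encoding length for fixed $K$. ∎

## B Supplemental Material: Proofs of the Remaining Statements in Section 3

*Proof of Proposition 1.* Fix a row $r$ and a scenario $\xi$. Obtain $\xi'$ from $\xi$ by setting to $1$ every entry $m$ with $A_{rm}<0$. Then

$$
(\bar A\xi-\bar b)_r=(A\xi'-b)_r\le(A\xi-b)_r .
$$

If $\xi\in\Xi$, then $\xi'\in\Xi$, so the left side is nonnegative. Conversely, if the left side is nonnegative for every $r$, then $\xi\in\Xi$. Thus $(\bar A,\bar b)$ describes $\Xi$, and it satisfies Assumption 1 because $\bar A\ge0$.

For integral data, $\varepsilon\ge1$ in Case 2, so $\|u\|_\infty\le\max_{r,m}\bar A_{rm}$. We may therefore take $U=\max\{1,\max_{r,m}A_{rm}\}$ in Section A.2. ∎

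*Proof of Proposition 2.* For $\ell\in\mathcal L_+$, the left side of the last constraint in (4) counts the failures in the scenario $z$ of (5). That constraint is therefore violated exactly when $z\in\Xi$ and $y^k_{\ell_k}=1$ for all $k$. In that event, no scheme is feasible at $z$.

Conversely, suppose no scheme is feasible at some $\xi\in\Xi$. The label $\ell$ of $\xi$ lies in $\mathcal L_+$ and has $y^k_{\ell_k}=1$ for all $k$. Its scenario $z$ satisfies $z\ge\xi$, so $z\in\Xi$ and the constraint for $\ell$ is violated. Hence the last family of constraints holds if and only if every $\xi\in\Xi$ has a feasible scheme.

By (2), every feasible point of (4) thus satisfies $\tau\le V(x,y)$. Now let $\tau\le V(x,y)$. Since $\mathbf e\in\Xi$, some scheme has value at least $\tau$. Replace every scheme of value less than $\tau$ by a copy of it. The right side of (2) remains true, so we obtain a feasible point of (4) with the same $\tau$ and $x$. ∎
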